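\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bigO}{\mathcal{O}}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\cn}{cn}
\DeclareMathOperator{\dn}{dn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Symmetry breaking for a log-gas on the unit circle\\ with mirror-type interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For fixed $\alpha>0$ and $\beta\geq 0$, we study the large $n$ behavior of
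\begin{align*}
\frac{1}{Z_n}\prod_{1\leq j<k\leq n}|e^{i\theta_j}-e^{i\theta_k}|^{\alpha}\,|e^{i\theta_j}-e^{-i\theta_k}|^{\beta}\prod_{j=1}^n d\theta_j,\qquad \theta_1,\ldots,\theta_n\in(-\pi,\pi].
\end{align*}
This family joins the circular ensembles ($\beta=0$) to Charlier's mirror-type process ($\alpha=0$). We prove that it has a phase transition at $\beta=\alpha$. For $\beta\leq\alpha$ the points equidistribute. For $\beta>\alpha$ the reflection symmetry is broken: although there is no confining potential, with probability tending to $1$ all points gather near one of two arcs.

We solve the phase $\beta>\alpha$ in terms of elliptic functions whose nome satisfies $q+q^{-1}=2\beta/\alpha$. In this phase we find the limiting density and the asymptotics of $Z_n$ with an explicit constant term. We also find the joint limit law of a smooth linear statistic and the extreme point, which involves a Bernoulli variable, two Gaussians and a Tracy--Widom variable. As $\beta\downarrow\alpha$, the gap between the limiting arcs and the mirror is asymptotic to $4\exp\big(-\pi^2\sqrt{\alpha/(8(\beta-\alpha))}\big)$.
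\end{abstract}

\section{Introduction}

In \cite{C1}, Charlier introduced a system of $n$ points on the unit circle in which each point is repelled by the complex conjugates of the others. For large $n$ it collapses: with high probability all points are near $i$ or all points are near $-i$. He also observed that the classical ensembles with the same mirror factor show no trace of this behavior, because their points also repel each other. This raises two questions. How much direct repulsion is needed to restore the symmetry? And what does the system look like when there is some direct repulsion, but not enough?

We answer both questions for the point process
\begin{align}\label{model}
\frac{1}{Z_n}\prod_{1\leq j<k\leq n}|e^{i\theta_j}-e^{i\theta_k}|^{\alpha}\,|e^{i\theta_j}-e^{-i\theta_k}|^{\beta}\prod_{j=1}^n d\theta_j,\qquad \theta_1,\ldots,\theta_n\in(-\pi,\pi].
\end{align}
The case $\beta=0$ is the circular ensemble with Dyson index $\alpha$. For $\beta=\alpha$ the $\cos\theta_j$ form a Jacobi ensemble, which for $\alpha=2$ describes the eigenvalues of $SO(2n)$, see \cite[Chapter 2]{For}. The process of \cite{C1} is the boundary case $\alpha=0$. Throughout, $\alpha>0$ and $\beta\geq0$ do not depend on $n$, and $\mu_n:=\frac1n\sum_{j=1}^n\delta_{\theta_j}$.

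For $\beta>\alpha$, define $\tau>0$, $q$ and $c$ by
\begin{align}\label{tau}
\cosh\tau=\frac{\beta}{\alpha},\qquad q=e^{-\tau},\qquad c=\cosh\frac{\tau}{2}=\sqrt{\frac{\alpha+\beta}{2\alpha}}.
\end{align}
Let $\kappa\in(0,1)$ be the elliptic modulus with nome $q$, so that the complete elliptic integrals $K,K'$ satisfy $\pi K'/K=\tau$. Put $\kappa'=\sqrt{1-\kappa^2}$, $\theta_*=\arccos\kappa$ and $\mathcal{A}=[\theta_*,\pi-\theta_*]$. We will see that
\begin{align}\label{muplus}
d\mu^{+}(\theta)=\frac{c}{\pi}\cos\bigg(\frac{\pi}{2K}\int_{\pi/2}^{\theta}\frac{dt}{\sqrt{\kappa^2-\cos^2 t}}\bigg)d\theta,\qquad\theta\in\mathcal{A},
\end{align}
is a probability measure. Let $\mu^-$ be its image under $\theta\mapsto-\theta$, and let $B\sim\mathrm{Bernoulli}(\frac12)$.

\begin{theorem}\label{thm:phase}
Fix $\alpha>0$ and $\beta\geq0$.
\begin{itemize}
\item[(a)] If $\beta\leq\alpha$, then $\mu_n$ converges weakly in probability to $\frac{d\theta}{2\pi}$.
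\item[(b)] If $\beta>\alpha$, then $\mu_n$ converges weakly in distribution to $B\mu^++(1-B)\mu^-$. Moreover, for each $\epsilon>0$ there is $\delta>0$ such that, for large $n$,
\begin{align*}
\mathbb{P}\Big(\max_j\mathrm{dist}(\theta_j,\mathcal{A})\leq\epsilon\ \mbox{ or }\ \max_j\mathrm{dist}(\theta_j,-\mathcal{A})\leq\epsilon\Big)\geq1-e^{-\delta n}.
\end{align*}
\end{itemize}
\end{theorem}

The transition is of first order, but the gap $\theta_*$ opens with an essential singularity.

\begin{corollary}\label{cor}
Fix $\alpha>0$. The limit $\mathcal{F}(\beta)=\lim_{n\to\infty}n^{-2}\log Z_n$ exists, and it vanishes for $0\leq\beta\leq\alpha$. As $\beta\downarrow\alpha$, $\mu^+$ tends to the uniform distribution on $[0,\pi]$, and
\begin{align*}
\mathcal{F}(\beta)\sim\frac{7\zeta(3)}{4\pi^2}(\beta-\alpha),\qquad \theta_*\sim4\exp\bigg(-\pi^2\sqrt{\frac{\alpha}{8(\beta-\alpha)}}\,\bigg).
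\end{align*}
\end{corollary}

For $\beta>\alpha$ we go further and compute, up to and including the constant term, the integrals
\begin{align}\label{If}
I(f)=\int_{(-\pi,\pi]^n}\prod_{j<k}|e^{i\theta_j}-e^{i\theta_k}|^{\alpha}|e^{i\theta_j}-e^{-i\theta_k}|^{\beta}\prod_{j=1}^ne^{f(\theta_j)}d\theta_j .
\end{align}
Set $\gamma=1-\frac\alpha2$ and $\mathsf{M}=2cK^2\kappa\kappa'/\pi^2$. For $m\geq1$, let $e_m=1$ if $m$ is even and $e_m=0$ otherwise, and let
\begin{align}\label{coeffs}
\lambda_m=\frac{\alpha\cosh m\tau+\beta}{\sinh m\tau},\quad
a_m=\cos\Big(\frac{m\pi}{2}\Big)\frac{(\alpha+\beta)\cosh\frac{m\tau}{2}}{\alpha\cosh m\tau+\beta},\quad
r_m=\gamma e_m+\frac{\beta\,\mathbf{1}_{m\equiv2\,(\mathrm{mod}\,4)}}{\sinh\frac{m\tau}{2}}.
\end{align}
All sums over $m$ run over $m\geq1$. With
\begin{align*}
S_0=\alpha\log(2\sqrt q)+(\alpha+\beta)\log\Pi,\qquad \Pi=2\prod_{j\geq1}(1+q^{2j-1})^{-2},
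\end{align*}
define the following constants, in which all series converge geometrically:
\begin{align*}
C_2&=\frac{S_0}{2}+\frac{3\alpha}{8}+\sum_m\frac{\lambda_ma_m^2}{m},\\
C_1&=\gamma\Big(\frac12+\log\frac2c\Big)-\frac\beta2\log(2\sqrt{\kappa'})+\sum_m\frac{2r_ma_m}{m},\\
C_0&=\frac1{12}\Big(\frac\alpha2+\frac2\alpha-3\Big)\log\mathsf{M}-\frac12\sum_m\log\frac{\lambda_m}{\alpha}+\sum_m\frac1m\Big(\frac{r_m^2}{\lambda_m}-\frac{\gamma^2e_m}{\alpha}\Big).
\end{align*}
We parametrize $\mathcal{A}$ by $\Theta(y)=\arccos\big(\kappa\sn(\frac{2K}{\pi}\arcsin y)\big)$, $y\in[-1,1]$, and set
\begin{align*}
f_m^{\pm}=\frac2\pi\int_0^\pi f(\pm\Theta(\cos t))\cos(mt)\,dt,\qquad
\mathsf{m}_\pm(f)=\sum_m\frac{r_m}{\lambda_m}f_m^\pm,\qquad
\mathsf{v}_\pm(f)=\sum_m\frac{m}{2\lambda_m}(f_m^\pm)^2 .
\end{align*}
Finally, let $G_n$ be Mehta's integral \cite[Section 4.7]{For},
\begin{align*}
G_n=\int_{\R^n}\prod_{j<k}|y_j-y_k|^\alpha\prod_{j=1}^n e^{-\alpha ny_j^2}dy_j=(2\pi)^{\frac n2}(2\alpha n)^{-\frac n2-\frac{\alpha n(n-1)}{4}}\prod_{j=1}^n\frac{\Gamma(1+\frac{j\alpha}{2})}{\Gamma(1+\frac\alpha2)}.
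\end{align*}

\begin{theorem}\label{thm:main}
Fix $\beta>\alpha>0$, and let $f:\R\to\mathbb{C}$ be $2\pi$-periodic and $C^\infty$. As $n\to\infty$,
\begin{align}\label{main}
I(f)=G_n\,e^{C_2n^2+C_1n+C_0}\sum_{\pm}\exp\Big(n\int f\,d\mu^\pm+\mathsf{m}_\pm(f)+\frac12\mathsf{v}_\pm(f)+o(1)\Big).
\end{align}
In particular, $Z_n=(2+o(1))\,G_n\,e^{C_2n^2+C_1n+C_0}$.
\end{theorem}

\begin{remark}
Let $\alpha\downarrow0$ with $n$ and $\beta$ fixed, so that $q\sim\frac{\alpha}{2\beta}$ and $\mathsf{M}=1-3q+\bigO(q^2)$. Then
\begin{align*}
G_ne^{C_2n^2+C_1n}\to2^{\beta\frac{n(n-1)}{2}}\Big(\frac{8\pi}{\beta n}\Big)^{\frac n2},\qquad e^{C_0}\to\frac{e^{1-\frac1{2\beta}}}{\sqrt2},
\end{align*}
while $\mathsf{m}_\pm(f)\to2f''(\pm\frac\pi2)/\beta$ and $\mathsf{v}_\pm(f)\to2f'(\pm\frac\pi2)^2/\beta$. Thus the explicit terms of \eqref{main} reduce to those of \cite[Theorem 1.2]{C1}, which were found by a different method. This is only a consistency check, since we do not claim that \eqref{main} is uniform in $\alpha$.
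\end{remark}

Ram\'irez, Rider and Vir\'ag \cite{RRV} proved that, if $(y_1,\ldots,y_n)$ has density proportional to the integrand of $G_n$, then $2n^{2/3}(\max_jy_j-1)$ converges in law. The limit is the Tracy--Widom variable $\mathrm{TW}_\alpha$.

\begin{theorem}\label{thm:fluct}
Fix $\beta>\alpha>0$, and let $g:\R\to\R$ be $2\pi$-periodic and $C^\infty$. Put $B_n=\mathbf{1}_{\theta_1>0}$ and
\begin{align*}
L_n=\sum_{j=1}^ng(\theta_j)-n\Big(B_n\int g\,d\mu^++(1-B_n)\int g\,d\mu^-\Big).
\end{align*}
Then
\begin{align*}
\Big(B_n,\ L_n,\ c\,\mathsf{M}^{-\frac13}n^{\frac23}\big(\theta_*-\min_j|\theta_j|\big)\Big)\ \xrightarrow[n\to\infty]{\mathrm{law}}\ \big(B,\ BN_++(1-B)N_-,\ \mathrm{TW}_\alpha\big),
\end{align*}
where $N_\pm\sim\mathcal{N}_\R(\mathsf{m}_\pm(g),\mathsf{v}_\pm(g))$, and $B,N_+,N_-,\mathrm{TW}_\alpha$ are independent.
\end{theorem}

The combination of Bernoulli fluctuations of order $n$ and mixed Gaussian fluctuations of order $1$, found in \cite{C1} for $\alpha=0$, is therefore a property of the whole phase $\beta>\alpha$.

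\paragraph{Comparison with other point processes.}
In the variables $x_j=\tan\frac{\theta_j}{2}$, the density \eqref{model} is proportional to
\begin{align*}
\prod_{j<k}|x_j-x_k|^\alpha|x_j+x_k|^\beta\prod_j(1+x_j^2)^{-1-(\alpha+\beta)(n-1)/2}.
\end{align*}
This is the interaction of the $O(N)$ loop model \cite{Kostov} with $N=-2\beta/\alpha$, placed on the whole line instead of a half-line. The broken phase corresponds to $N<-2$. Eynard and Kristjansen \cite{EK} solved the saddle point equation of the $O(N)$ model by theta functions, including for $N<-2$, and the idea of using elliptic coordinates comes from that literature. They consider polynomial potentials, and assume that the support is one interval of the positive half-line. Here, the fact that the points occupy a single interval on one side of the mirror is what has to be proved.

Borot, Guionnet and Kozlowski \cite{BGK} proved the existence of large $n$ expansions, and central limit theorems, for log-gases with an additional analytic interaction. They assume that the energy has a unique minimizer, which is off-critical, and that the energy is locally strictly convex. See also \cite{GV} for local statistics of related systems. For \eqref{model} with $\beta>\alpha$ the additional interaction is singular, the energy is not convex, and there are two minimizers. Once Theorem \ref{thm:phase} is known, one could apply \cite{BGK} near each arc. We give instead a direct proof, which produces the constants in closed form and includes the extreme point. We have not found the transition of Theorem \ref{thm:phase}, or the formulas \eqref{muplus} and \eqref{main}, in the literature.

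\paragraph{Concluding remarks and open problems.}
We do not treat the fluctuations for $0<\beta<\alpha$, where the points and their images are mixed on the microscopic scale. We also leave aside parameters that depend on $n$. Finally, one can add direct repulsion to the antipodal process of \cite{C2}. For $\beta>\alpha$ we expect its limit shapes to be the rotations of $\mu^+$, but our folding argument does not apply there.

\paragraph{Outline.} The proof has four steps.
\begin{enumerate}
\item In the coordinate $y$, Chebyshev polynomials diagonalize the direct and the mirror interactions simultaneously (Lemma \ref{lem:diag}). The choice \eqref{tau} of the nome makes the potential of $\mu^+$ constant on $\mathcal{A}$.
\item For $\beta>\alpha$, folding a measure onto a half-circle lowers its energy, and on a half-circle the energy is convex. This identifies the global minimizers (Section \ref{sec:phase}).
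\item Near $\mathcal{A}$, the process is a one-cut ensemble multiplied by $e^{-\mathcal{R}}$, where $\mathcal{R}$ is a sum of squares of linear statistics. Treating part of an interaction in this way follows Shcherbina \cite{Sh}.
\item We analyze the one-cut ensemble with Johansson's loop equation \cite{Jo} and the interpolation of \cite{BG,Sh}. The Jacobian of $\Theta$ turns out to be proportional to the regular part of the equilibrium density, and this reduces the constant term to a residue (Section \ref{sec:main}).
\end{enumerate}

\section{Preliminaries}\label{sec:prelim}

The first lemma is a version of the usual large deviation bounds for log-gases (cf.\ \cite{BG,BGK}) that allows singular kernels and several minimizers. Let $\Omega$ be the circle or a compact interval, and let $W:\Omega^2\to(-\infty,+\infty]$ be symmetric and lower semicontinuous. For a probability measure $\mu$ on $\Omega$, put
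\begin{align*}
\mathcal{U}^\mu(x)=\int W(x,x')d\mu(x'),\qquad\mathcal{E}(\mu)=\int\mathcal{U}^\mu d\mu,\qquad\mathcal{E}_*=\min\mathcal{E}.
\end{align*}

\begin{lemma}\label{lem:loc}
Suppose that $\mathcal{E}$ has finitely many minimizers $\mu^1,\ldots,\mu^r$, each with a bounded density. Suppose that each $\mathcal{U}^{\mu^i}$ is finite and continuous, equals $\mathcal{E}_*$ on $\supp\mu^i$, and is strictly larger elsewhere. Let $(x_1,\ldots,x_n)$ have density proportional to $\exp(-\sum_{j<k}W(x_j,x_k)+R_n)$, where $R_n$ is a symmetric function whose oscillation in each single variable is uniformly $o(n)$. Then, for every neighborhood $\mathcal{V}$ of $\{\mu^1,\ldots,\mu^r\}$ and every $\epsilon>0$, there is $\delta>0$ such that for large $n$:
\begin{itemize}
\item[(a)] the empirical measure lies in $\mathcal{V}$ with probability at least $1-e^{-\delta n^2}$;
\item[(b)] with probability at least $1-e^{-\delta n}$, there is an $i$ such that all points are within $\epsilon$ of $\supp\mu^i$;
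\item[(c)] the density of $x_1$ is at most $e^{-\delta n}$ at every point at distance $\geq\epsilon$ from $\bigcup_i\supp\mu^i$.
\end{itemize}
If $R_n=0$, the normalizing constant is $\exp(-\frac{n^2}{2}\mathcal{E}_*+o(n^2))$.
\end{lemma}

\begin{proof}
After subtracting a constant, $\sup|R_n|=o(n^2)$. By Jensen's inequality with respect to $(\mu^1)^{\otimes n}$, the normalizing constant is at least $\exp(-\frac{n^2}{2}\mathcal{E}_*-o(n^2))$. Let $\mathcal{E}_L$ be the energy with kernel $\min(W,L)$. The empirical measure $\mu_n$ satisfies
\begin{align*}
\sum_{j<k}W(x_j,x_k)\geq\frac{n^2}{2}\mathcal{E}_L(\mu_n)-\frac{nL}{2}.
\end{align*}
The $\mathcal{E}_L$ are lower semicontinuous and increase to $\mathcal{E}$, so their minima over any compact set of measures increase to the minimum of $\mathcal{E}$ there. This proves (a) and the last assertion.

Let $\nu$ be the empirical measure of $x_2,\ldots,x_n$. By Jensen's inequality with respect to $\mu^i$, the conditional density of $x_1$ at $x$ is at most
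\begin{align*}
\exp\big(-(n-1)H_i(x,\nu)+o(n)\big),\qquad H_i(x,\nu)=\mathcal{U}^\nu(x)-\int\mathcal{U}^{\mu^i}d\nu.
\end{align*}
This is always at most $e^{\bigO(n)}$. The function $H_i$ is jointly lower semicontinuous, and $H_i(x,\mu^i)>0$ on the compact set where $\mathrm{dist}(x,\supp\mu^i)\geq\epsilon$. Hence $H_i$ is bounded below by a positive constant for such $x$ and for $\nu$ in a small ball around $\mu^i$. Since $\nu-\mu_n$ has total variation $\bigO(1/n)$, part (a) gives (c), and together with a union bound over the points it gives (b).
\end{proof}

In the rest of this section, $\beta>\alpha$. We use standard facts on Jacobi's elliptic and theta functions \cite[Chapters XXI--XXII]{WW}. The Chebyshev polynomials are denoted by $T_m$ and $U_m$, and $d\rho_0=\frac2\pi\sqrt{1-y^2}\,dy$ is the semicircle law on $[-1,1]$. For $|\im v|<\frac\tau2$, write
\begin{align}\label{eta}
y=\sin v,\qquad u=\frac{2Kv}{\pi},\qquad \eta=\int_0^u\kappa\cn w\,dw,\qquad\mbox{so that}\quad\sin\eta=\kappa\sn u,\quad\cos\eta=\dn u.
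\end{align}
The variable $y$ fills an open ellipse $\mathcal{D}$ with $\mathcal{D}\cap\R=(-c,c)$, and $|T_m(y)|\leq e^{m|\im v|}$.

\begin{lemma}\label{lem:eta}
The quantity $\eta$ is an odd analytic function of $y\in\mathcal{D}$, and it maps $(-c,c)$ onto $(-\frac\pi2,\frac\pi2)$. The even function $M=\frac c2\eta'$ is positive on $(-c,c)$, and $M(1)=\mathsf{M}$. The measure $\rho=M\rho_0$ is a probability measure with $\int T_m\,d\rho=a_m$. Finally, $\Theta=\frac\pi2-\eta$ on $[-1,1]$, and $\mu^+$ is the image of $\rho$ under $\Theta$.
\end{lemma}

\begin{proof}
The Fourier series of $\cn$ reads
\begin{align}\label{cn}
\frac{d\eta}{dv}=\sum_{l\in\mathbb{Z}}\frac{e^{i(2l+1)v}}{\cosh((l+\frac12)\tau)}.
\end{align}
Hence $\eta$ is a series in $\sin((2l+1)v)=(-1)^lT_{2l+1}(y)$, $l\geq 0$, which converges in $\mathcal{D}$. In the strip, $\cn u$ and $\cos v$ have the same simple zeros. Therefore
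\begin{align*}
\eta'(y)=\frac{2K\kappa\cn u}{\pi\cos v}
\end{align*}
does not vanish, and $\eta'(1)=(2K/\pi)^2\kappa\kappa'$. Also, $\cos\eta=\dn u$ has no zero in the strip, and it tends to $\dn(K+iK')=0$ as $y\uparrow c$. This proves the claims on $\eta$ and $M$.

For $v\in[-\frac\pi2,\frac\pi2]$ we have $d\rho=\frac c\pi\cos v\,d\eta$. Since $u=\int_0^\eta(\kappa^2-\sin^2t)^{-1/2}dt$, this is \eqref{muplus} in the variable $\theta=\frac\pi2-\eta$. Multiplying \eqref{cn} by $c\cos v$ gives
\begin{align*}
d\rho=\sum_{l\in\mathbb{Z}}\frac{(1+\cosh\tau)\cosh l\tau}{\cosh2l\tau+\cosh\tau}\,e^{2ilv}\,\frac{dv}{\pi}.
\end{align*}
The total mass is thus $1$. The moments follow from $T_{2l}(y)=(-1)^l\cos2lv$, the relation $\cosh\tau=\beta/\alpha$, and the evenness of $\rho$.
\end{proof}

We extend $\Theta=\frac\pi2-\eta$ to a decreasing bijection from $(-c,c)$ to $(0,\pi)$. Since $a_m=\bigO(q^{m/2})$, the even function
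\begin{align*}
V(y)=-\sum_m\frac{4a_m}{m}T_m(y)
\end{align*}
is analytic in $\mathcal{D}$. The pair interaction of \eqref{model} is
\begin{align}\label{W}
W(\theta,\theta')=-\alpha\log\big|2\sin\tfrac{\theta-\theta'}{2}\big|-\beta\log\big|2\sin\tfrac{\theta+\theta'}{2}\big|.
\end{align}
Thus $W(\Theta(x),\Theta(y))=-\alpha\log|x-y|-S(x,y)$ for $x,y\in(-c,c)$, where
\begin{align}\label{Sdef}
S(x,y)=\alpha\log\frac{2\sin\frac{\eta(x)-\eta(y)}{2}}{x-y}+\beta\log\Big(2\cos\frac{\eta(x)+\eta(y)}{2}\Big).
\end{align}

\begin{lemma}\label{lem:diag}
Let $S_1=S_0+\sum_m\frac2m(\lambda_m-\alpha)a_m^2$. For $x,y\in(-c,c)$,
\begin{align}\label{S}
S(x,y)=S_1-\frac\alpha2\big(V(x)+V(y)\big)-\sum_m\frac{2(\lambda_m-\alpha)}{m}\big(T_m(x)-a_m\big)\big(T_m(y)-a_m\big).
\end{align}
Moreover, $0<\lambda_m-\alpha=\bigO(q^m)$.
\end{lemma}

\begin{proof}
The last claim follows from $\lambda_m-\alpha=(\alpha q^m+\beta)/\sinh m\tau$. Both sides of \eqref{S} are then real analytic, so we may assume $x=\sin v_1$ and $y=\sin v_2$ with $v_1,v_2\in[-\frac\pi2,\frac\pi2]$. Let $u_j,\eta_j$ correspond to $v_j$ as in \eqref{eta}. Put $v_\pm=\frac12(v_1\pm v_2)$, $u_\pm=\frac12(u_1\pm u_2)$ and $\Delta=1-\kappa^2\sn^2u_+\sn^2u_-$. The addition theorems give
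\begin{align*}
1+\cos(\eta_1+\eta_2)&=1+\dn u_1\dn u_2-\kappa^2\sn u_1\sn u_2=2\dn^2u_+/\Delta,\\
\sin\eta_1-\sin\eta_2&=\kappa(\sn u_1-\sn u_2)=2\kappa\sn u_-\cn u_+\dn u_+/\Delta.
\end{align*}
We express $\sn,\cn,\dn$ as theta quotients with nome $q$ and use
\begin{align*}
\Delta=\frac{\vartheta_4(0)^2\vartheta_4(v_1)\vartheta_4(v_2)}{\vartheta_4(v_+)^2\vartheta_4(v_-)^2}.
\end{align*}
This yields the factorizations
\begin{align*}
\sin\frac{\eta_1-\eta_2}{2}=\frac{\vartheta_1(v_-)\vartheta_1(v_++\frac\pi2)}{\vartheta_3(0)\sqrt{\vartheta_4(v_1)\vartheta_4(v_2)}},\qquad
\cos\frac{\eta_1+\eta_2}{2}=\frac{\vartheta_4(v_-)\vartheta_4(v_++\frac\pi2)}{\vartheta_3(0)\sqrt{\vartheta_4(v_1)\vartheta_4(v_2)}}.
\end{align*}
With $Q=\prod_{j\geq1}(1-q^{2j})$, the product formulas state that $\Pi=2Q/\vartheta_3(0)$ and
\begin{align}\label{products}
\log\frac{\vartheta_1(v)}{2q^{1/4}Q\sin v}=-\sum_m\frac{q^m\cos2mv}{m\sinh m\tau},\qquad
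\log\frac{\vartheta_4(v)}{Q}=-\sum_m\frac{\cos2mv}{m\sinh m\tau}.
\end{align}
Now $2\sin v_-\cos v_+=x-y$ and $\cos2mv_-+(-1)^m\cos2mv_+=2T_m(x)T_m(y)$. Hence
\begin{align*}
S(x,y)=S_0+h(x)+h(y)-\sum_m\frac{2(\lambda_m-\alpha)}{m}T_m(x)T_m(y),
\end{align*}
where, by \eqref{products} and \eqref{coeffs},
\begin{align*}
h(y)=-\frac{\alpha+\beta}{2}\log\frac{\vartheta_4(v_2)}{Q}=(\alpha+\beta)\sum_m\frac{\cos\frac{m\pi}{2}}{m\sinh\frac{m\tau}{2}}T_m(y)=\sum_m\frac{2\lambda_ma_m}{m}T_m(y).
\end{align*}
Expanding the right-hand side of \eqref{S} gives the same expression.
\end{proof}

Write $Df(x,y)=\frac{f(x)-f(y)}{x-y}$, and define $\Phi(y)=V(y)-2\int\log|2(y-x)|\,d\rho(x)$.

\begin{lemma}\label{lem:eff}
The even function $\Phi$ vanishes on $[-1,1]$, and $\Phi'(y)=4M(y)\sqrt{y^2-1}$ on $(1,c)$. Moreover,
\begin{align}\label{Vprime}
V'(y)=4yM(y)-2\int DM(x,y)\,d\rho_0(x),\qquad y\in(-c,c).
\end{align}
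\end{lemma}

\begin{proof}
The first claim follows from the classical expansion $\log|2(x-y)|=-\sum_m\frac2mT_m(x)T_m(y)$ on $[-1,1]^2$. Next, with principal values when $|y|<1$,
\begin{align*}
\int\frac{d\rho(x)}{y-x}=M(y)\int\frac{d\rho_0(x)}{y-x}-\int DM(x,y)\,d\rho_0(x).
\end{align*}
The first integral on the right equals $2y$ for $|y|<1$ and $2y-2\sqrt{y^2-1}$ for $y>1$. So $\Phi'=0$ gives \eqref{Vprime} on $(-1,1)$, and by analyticity on $(-c,c)$. The formula for $\Phi'$ on $(1,c)$ follows.
\end{proof}

\section{Proof of Theorem \ref{thm:phase} and Corollary \ref{cor}}\label{sec:phase}

In this section $\mathcal{E}$ and $\mathcal{U}^\mu$ refer to the kernel \eqref{W}. We use the following fact \cite[Lemma I.1.8]{ST}: if $\nu\neq0$ is the difference of two compactly supported probability measures on $\mathbb{C}$ of finite logarithmic energy, then $-\iint\log|z-z'|\,d\nu\, d\nu>0$.

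\subsection{The case $\beta\leq\alpha$}
Write
\begin{align}\label{split}
W(\theta,\theta')=-(\alpha-\beta)\log|e^{i\theta}-e^{i\theta'}|-\beta\log|2\cos\theta-2\cos\theta'|.
\end{align}
The unit circle and $[-2,2]$ both have capacity $1$, and their equilibrium measures are the uniform and the arcsine distributions. Hence both terms of \eqref{split} have nonnegative energy, and both energies vanish for $\frac{d\theta}{2\pi}$. If $\beta<\alpha$, this measure is the only minimizer, and Lemma \ref{lem:loc} proves the claim.

If $\beta=\alpha$, the density depends only on the $|\theta_j|$. By Lemma \ref{lem:loc} with $\Omega=[0,\pi]$, the $|\theta_j|$ equidistribute in $[0,\pi]$. Given the $|\theta_j|$, the signs are independent and uniform, so the conditional variance of $\int g\,d\mu_n$ is $\bigO(1/n)$ for bounded $g$. This proves Theorem \ref{thm:phase}(a). In both cases $\mathcal{F}(\beta)=0$.

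\subsection{The case $\beta>\alpha$}

\begin{proposition}\label{prop:min}
The minimizers of $\mathcal{E}$ are exactly $\mu^+$ and $\mu^-$. The potential $\mathcal{U}^{\mu^+}$ is continuous, equals $\mathcal{E}_*$ on $\mathcal{A}$, and is strictly larger on the rest of the circle.
\end{proposition}

\begin{proof}
For distinct $\theta,\theta'\in(0,\pi)$ we have $\sin^2\frac{\theta+\theta'}{2}-\sin^2\frac{\theta-\theta'}{2}=\sin\theta\sin\theta'>0$. Hence
\begin{align}\label{fold}
W(-\theta,\theta')-W(\theta,\theta')=(\beta-\alpha)\log\frac{\sin\frac{\theta+\theta'}{2}}{|\sin\frac{\theta-\theta'}{2}|}>0.
\end{align}
The potential $\mathcal{U}^{\mu^+}$ is continuous because $\mu^+$ has a bounded density. Integrating \eqref{S} against $d\rho(x)$ removes the series, so
\begin{align*}
\mathcal{U}^{\mu^+}(\Theta(y))=\frac\alpha2\Phi(y)+\mathrm{const},\qquad y\in(-c,c).
\end{align*}
By Lemma \ref{lem:eff}, $\mathcal{U}^{\mu^+}$ is constant on $\mathcal{A}$, with value necessarily $\mathcal{E}(\mu^+)$, and it increases strictly as $\theta$ moves from $\mathcal{A}$ to $0$ or to $\pi$. By \eqref{fold}, $\mathcal{U}^{\mu^+}(-\theta)>\mathcal{U}^{\mu^+}(\theta)$ for $\theta\in(0,\pi)$. Thus $\mathcal{U}^{\mu^+}>\mathcal{E}(\mu^+)$ everywhere outside $\mathcal{A}$.

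Let $\mu$ be a minimizer. Both terms of \eqref{W} are bounded below, so both are integrable for $\mu\otimes\mu$, and $\mu$ has no atoms. If $\mu$ charged both open half-circles, then by \eqref{fold} its image under $\theta\mapsto|\theta|$ would have strictly smaller energy. By symmetry we may therefore assume that $\mu$ is supported on $[0,\pi]$. With $\nu=\mu-\mu^+$,
\begin{align}\label{convex}
\mathcal{E}(\mu)=\mathcal{E}(\mu^+)+2\int\big(\mathcal{U}^{\mu^+}-\mathcal{E}(\mu^+)\big)d\mu+\iint W\,d\nu\,d\nu .
\end{align}
Put $\omega=\frac\theta2-\frac\pi4\in[-\frac\pi4,\frac\pi4]$, and similarly for $\omega'$. Then
\begin{align*}
-\log\Big(2\sin\frac{\theta+\theta'}{2}\Big)=-\log(2\cos\omega\cos\omega')+\sum_m\frac{(\tan\omega\tan\omega')^m}{m}.
\end{align*}
The partial sums of $\sum z^m/m$ are bounded in modulus by $1+|\log(1-z)|$ on $[-1,1)$, and $\nu$ has total mass zero. By dominated convergence, the mirror part of $\iint W\,d\nu\, d\nu$ equals $\beta\sum_m\frac1m(\int\tan^m\omega\,d\nu)^2\geq0$. The direct part is positive unless $\nu=0$. So \eqref{convex} forces $\mu=\mu^+$.
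\end{proof}

Theorem \ref{thm:phase}(b) follows from Proposition \ref{prop:min}, Lemma \ref{lem:loc}, and the invariance of \eqref{model} under the reflection of all points.

\begin{proof}[Proof of Corollary \ref{cor}]
It remains to consider $\beta>\alpha$, where $\mathcal{F}(\beta)=-\mathcal{E}_*/2$ by Lemma \ref{lem:loc}. Let $\sigma$ be the uniform distribution on $[0,\pi]$, and let $\mathcal{B}(\mu)=-\iint\log|e^{i\theta}-e^{-i\theta'}|\,d\mu\, d\mu$. The energy at $\beta=\alpha$ is nonnegative and vanishes at $\sigma$. Therefore
\begin{align*}
(\beta-\alpha)\mathcal{B}(\mu^+)\leq\mathcal{E}_*\leq(\beta-\alpha)\mathcal{B}(\sigma).
\end{align*}
The density of $\mu^+$ is at most $c/\pi$, and $c\to1$ as $\beta\downarrow\alpha$. It therefore tends to $1/\pi$ in $L^2(0,\pi)$, and
\begin{align*}
\mathcal{B}(\mu^+)\to\mathcal{B}(\sigma)=\sum_m\frac1m\re\Big(\int e^{im\theta}d\sigma\Big)^2=-\frac{4}{\pi^2}\sum_{m\ \mathrm{odd}}\frac1{m^3}=-\frac{7\zeta(3)}{2\pi^2}.
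\end{align*}
Finally, the modulus $\kappa'=\sin\theta_*$ has nome $e^{-\pi^2/\tau}$, so $\kappa'\sim4e^{-\pi^2/(2\tau)}$ as $\tau\to0$. By \eqref{tau}, $1/\tau=\sqrt{\alpha/(2(\beta-\alpha))}+o(1)$.
\end{proof}

\section{Proof of Theorems \ref{thm:main} and \ref{thm:fluct}}\label{sec:main}

Fix $\beta>\alpha$, a number $b\in(1,c)$ and a real function $\chi\in C^1_c(\R)$, and put $J=[-b,b]$. The function $\chi$ keeps track of the extreme point. For Theorem \ref{thm:main} one may take $\chi=0$.

\subsection{A family of one-cut ensembles}

For $s\in[0,1]$ set
\begin{align*}
M_s=1-s+sM,\qquad V_s=(1-s)T_2+sV,\qquad\rho_s=M_s\rho_0.
\end{align*}
Lemma \ref{lem:eff} holds for the triple $(1,T_2,\rho_0)$ with the same proof, and by linearity for $(M_s,V_s,\rho_s)$. For $(y_1,\ldots,y_n)\in J^n$, let
\begin{align*}
X=\sum_j\delta_{y_j}-n\rho_s,\qquad X(f)=\int f\,dX,\qquad Y_s=2(nM_s(1))^{2/3}(y_{\max}-1),
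\end{align*}
where $y_{\max}=\max_jy_j$. For real $p\in C^\infty(J)$, let $\E_{s,p}$ be the expectation for the probability measure on $J^n$ proportional to
\begin{align}\label{ref}
e^{X(p)+\chi(Y_s)}\prod_{j<k}|y_j-y_k|^\alpha\prod_{j=1}^nM_s(y_j)^\gamma e^{-\frac{\alpha n}{2}V_s(y_j)}dy_j .
\end{align}
Let $\mathcal{Z}_s$ be the total mass of \eqref{ref} when $p=0$. We write $\|\cdot\|_r$ for the norm of $C^r(J)$, and $\hat f_m=\frac2\pi\int_0^\pi f(\cos t)\cos(mt)\,dt$. Finally, let $\xi_m\sim\mathcal{N}_\R(\frac{\gamma e_m}{\alpha},\frac{m}{2\alpha})$ be independent, and set $X_\infty(f)=\sum_m\hat f_m\xi_m$.

\begin{proposition}\label{prop:onecut}
(a) For every $s\in[0,1]$ and every real $f\in C^\infty(J)$, we have $\E_{s,0}\,e^{X(f)}\to\E\,e^{X_\infty(f)}$. Moreover, $\E_{s,0}X(f)^2\leq C\|f\|_{19}^2$ with $C$ independent of $s$, $n$ and $f$.

(b) As $n\to\infty$,
\begin{align*}
\log\frac{\mathcal{Z}_1}{\mathcal{Z}_0}=\alpha n^2\Big(\sum_m\frac{a_m^2}{m}-\frac18\Big)+\gamma n\Big(\frac12+\sum_m\frac{2a_m}{m}\Big)+\frac1{12}\Big(\frac\alpha2+\frac2\alpha-3\Big)\log\mathsf{M}+o(1).
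\end{align*}
\end{proposition}

For $\chi=0$, part (a) is the one-cut central limit theorem of \cite{Jo,BG,Sh}. An expansion as in (b) is proved in \cite{BG,Sh}, with the constant given by an integral; see \cite{CE} for formal computations of such constants. We include a proof because we need the value of the constant and the weight $e^{\chi(Y_s)}$. The treatment of this weight is an infinitesimal form of the transport argument of \cite{BFG}.

\begin{proof}
All estimates below are uniform for $s\in[0,1]$ and for $p$ in bounded subsets of $C^2(J)$.

\emph{Step 1: the loop equation.} Given $f\in C^\infty(J)$, define
\begin{align*}
\phi(y)=\frac1{4\pi}\int_0^\pi Df(y,\cos t)\,dt,\qquad\psi=\frac{\phi}{M_s},\qquad\Lambda=\iint D\psi\,dX\,dX.
\end{align*}
For $f=T_m$ we have $\phi=\frac14U_{m-1}$. The identities $\int DU_{m-1}(x,y)d\rho_0(x)=2U_{m-2}(y)$ and $yU_{m-1}-U_{m-2}=T_m$ then show that
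\begin{align*}
4y\phi(y)-2\int D\phi(x,y)\,d\rho_0(x)=f(y)-\mathrm{const},\qquad y\in J,
\end{align*}
for all polynomials $f$, and so for all $f\in C^2(J)$ by density. We also have
\begin{align*}
M_s(x)D\psi(x,y)=D\phi(x,y)-\psi(y)DM_s(x,y).
\end{align*}
Together with \eqref{Vprime}, these give $V_s'\psi-2\int D\psi(x,\cdot)\,d\rho_s(x)=f-\mathrm{const}$ on $J$. On $(-1,1)$, $V_s'(y)=2\,\mathrm{p.v.}\!\int\frac{d\rho_s(x)}{y-x}$, so $\int V_s'\psi\,d\rho_s=\iint D\psi\,d\rho_s\,d\rho_s$. Hence
\begin{align*}
\sum_{j,k}D\psi(y_j,y_k)-n\sum_j(V_s'\psi)(y_j)=\Lambda-nX(f).
\end{align*}
The density \eqref{ref} is absolutely continuous in each variable. We multiply it by $\psi(y_j)$, differentiate in $y_j$, sum over $j$ and integrate. Since $\psi'+\psi M_s'/M_s=\phi'/M_s$, the result is
\begin{multline}\label{loop}
\frac{\alpha n}{2}\E_{s,p}X(f)=\E_{s,p}\bigg[\sum_j\frac{\gamma\phi'+\phi p'}{M_s}(y_j)+\frac\alpha2\Lambda\\
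+2(nM_s(1))^{\frac23}\chi'(Y_s)\psi(y_{\max})\bigg]+\bigO(e^{-\delta n}\|f\|_1).
\end{multline}
The error consists of the boundary terms at $\pm b$. They are bounded by Lemma \ref{lem:loc}(c) for the kernel $-\alpha\log|x-y|+\frac\alpha2(V_s(x)+V_s(y))$. By Lemma \ref{lem:eff} and the argument of \eqref{convex}, this kernel satisfies the hypotheses, with unique minimizer $\rho_s$. The bound is uniform by compactness: along any sequence with $s_n\to s$ and $p_n$ bounded, the change of potential and the remaining weights can be included in $R_n$.

\emph{Step 2: an a priori bound} (cf.\ \cite{MM}). Let
\begin{align*}
\ell(x)=-\frac12\log(x^2+n^{-2})=\int_0^\infty\big(e^{-t/n}\cos tx-e^{-t}\big)\frac{dt}{t}.
\end{align*}
Then $\ell(0)=\log n$, and $-\log|x|-\ell(x)$ is nonnegative with integral $\pi/n$. Put
\begin{align*}
\mathcal{Q}=\iint\ell(x-y)\,dX\,dX=\int_0^\infty e^{-t/n}|X(e^{it\,\cdot})|^2\frac{dt}{t}.
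\end{align*}
Let $E_s=\int V_s\,d\rho_s-\iint\log|x-y|\,d\rho_s\,d\rho_s$. Replace $-\log|\cdot|$ by $\ell$ in the pair sum and expand around $n\rho_s$. By Lemma \ref{lem:eff} and the boundedness of the density of $\rho_s$,
\begin{align*}
-\sum_{j\neq k}\log|y_j-y_k|+n\sum_jV_s(y_j)\geq n^2E_s+\mathcal{Q}-Cn\log n.
\end{align*}
By Jensen's inequality, the total mass of \eqref{ref} is at least $\exp(-\frac\alpha2n^2E_s-Cn)$. Therefore $\E_{s,p}e^{\alpha\mathcal{Q}/2}\leq e^{Cn\log n}$, and $\E_{s,p}\mathcal{Q}\leq Cn\log n$. Extend $f$ to $\R$ with compact support. Fourier inversion, the Cauchy--Schwarz inequality and the bound $|X(e^{it\,\cdot})|\leq2n$ for $t>n$ give
\begin{align*}
X(f)^2\leq C\|f\|_1^2\int_0^\infty\frac{|X(e^{it\,\cdot})|^2}{1+t^2}dt\leq C\|f\|_1^2(\mathcal{Q}+n).
\end{align*}
Thus
\begin{align}\label{apriori}
\E_{s,p}X(f)^2\leq Cn\log n\,\|f\|_1^2 .
\end{align}

\emph{Step 3: proof of (a).} Suppose that $\E_{s,p}X(f)^2\leq A\|f\|_r^2$ for all real smooth $f$. Extend $D\psi$ to a doubly periodic function and expand it in a Fourier series. Applying the Cauchy--Schwarz inequality to each term, we get
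\begin{align}\label{bilinear}
\E_{s,p}|\Lambda|\leq CA\|D\psi\|_{C^{2r+3}(J^2)}\leq CA\|f\|_{2r+5}.
\end{align}
By \eqref{loop}, \eqref{apriori} and \eqref{bilinear} with $r=1$, we have $|\E_{s,p}X(f)|\leq C\log n\,\|f\|_7$. We insert this in
\begin{align}\label{tilt}
\log\E_{s,p}\,e^{X(f)}=\int_0^1\E_{s,p+tf}X(f)\,dt,
\end{align}
for both $f$ and $-f$. This gives $\E_{s,p}e^{|X(f)|}\leq2n^C$ when $\|f\|_7\leq1$, and hence $\E_{s,p}X(f)^2\leq C(\log n)^2\|f\|_7^2$. Now we use \eqref{loop} again, with \eqref{bilinear} for $r=7$ and with \eqref{apriori} for the first sum. We obtain
\begin{align*}
\E_{s,p}X(f)=\frac2\alpha\int(\gamma\phi'+\phi p')\,d\rho_0+\bigO(n^{-1/3}\|f\|_{19}).
\end{align*}
On $[-1,1]$ we have $\phi=\frac14\sum_m\hat f_mU_{m-1}$ and $p'=\sum_mm\hat p_mU_{m-1}$. The $U_m$ are orthonormal for $\rho_0$, and $\int U_{m-1}'d\rho_0=2e_m$. So the main term equals $\sum_m\hat f_m(\frac{\gamma e_m}{\alpha}+\frac{m\hat p_m}{2\alpha})$. By \eqref{tilt}, $\E_{s,0}e^{X(f)}\to\E e^{X_\infty(f)}$, uniformly in $s$ and for $\|f\|_{19}$ bounded. This proves both claims in (a). It also implies joint convergence in law, and convergence of moments, for any finite family of smooth linear statistics.

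\emph{Step 4: proof of (b).} Take $p=0$ and $f=\partial_sV_s=V-T_2$. Then $\phi$ and $\psi$ are analytic in a neighborhood of $J$ that does not depend on $s$. We have $\hat f_m=-\frac4m\int T_m\,d(\rho-\rho_0)$. Comparing Fourier coefficients gives
\begin{align*}
\frac{d}{dt}\big(\phi(\cos t)\sin t\big)=\frac14\sum_mm\hat f_m\cos mt=-(M(\cos t)-1)\sin^2t .
\end{align*}
By analytic continuation, $(y^2-1)\phi'+y\phi=(y^2-1)(M-1)$ on $J$. In particular,
\begin{align}\label{edge}
\psi(\pm1)=0,\qquad\psi'(\pm1)=\frac23\,\partial_s\log M_s(1),\qquad w:=\frac{M-1-\phi'}{M_s}=\frac{y\psi}{y^2-1}.
\end{align}
Note that $\partial_sY_s=\psi'(1)Y_s$. Differentiating $\mathcal{Z}_s$ and using \eqref{loop}, we get
\begin{multline}\label{dZ}
\partial_s\log\mathcal{Z}_s=-\frac{\alpha n^2}{2}\int f\,d\rho_s+\gamma n\int w\,d\rho_s+\E_{s,0}\Big[\gamma X(w)-\frac\alpha2\Lambda\Big]\\
+\E_{s,0}\Big[Y_s\chi'(Y_s)\big(\psi'(1)-D\psi(1,y_{\max})\big)\Big]+\bigO(e^{-\delta n}).
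\end{multline}
The last expectation is $\bigO(n^{-2/3})$, since $\chi$ has compact support. For the first two terms,
\begin{align*}
\int_0^1\!\!\int f\,d\rho_s\,ds=\frac14-2\sum_m\frac{a_m^2}{m},\qquad
\int w\,d\rho_s=-\int\phi'\,d\rho_0=-\frac12\sum_me_m\hat f_m=\frac12+\sum_m\frac{2a_m}{m}.
\end{align*}
For the third term, let $R=\sqrt{z^2-1}\sim z$ and $X_z=X(\frac1{z-\cdot})$. By Cauchy's formula on a contour around $J$,
\begin{align*}
\gamma X(w)-\frac\alpha2\Lambda=\frac1{2\pi i}\oint\psi(z)\Big(\frac{\gamma z}{R^2}X_z-\frac\alpha2X_z^2\Big)dz .
\end{align*}
The $m$-th Chebyshev coefficient of $\frac1{z-\cdot}$ is $\frac2R(z-R)^m$. By (a), with uniform bounds in $s$ and $z$,
\begin{align*}
\E_{s,0}X_z\to\frac{\gamma(z-R)}{\alpha R^2},\qquad\E_{s,0}X_z^2\to\frac{\gamma^2(z-R)^2}{\alpha^2R^4}+\frac1{2\alpha R^4}.
\end{align*}
Since $(z-R)(z+R)=1$, the square roots cancel. By \eqref{edge}, the third term of \eqref{dZ} converges boundedly to
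\begin{align*}
\Big(\frac{2\gamma^2}{\alpha}-1\Big)\frac1{2\pi i}\oint\frac{\psi(z)\,dz}{4(z^2-1)^2}&=\Big(\frac{2\gamma^2}{\alpha}-1\Big)\frac{\psi'(1)+\psi'(-1)}{16}\\
&=\frac1{12}\Big(\frac\alpha2+\frac2\alpha-3\Big)\partial_s\log M_s(1).
\end{align*}
Integrating \eqref{dZ} over $s\in[0,1]$ proves (b).
\end{proof}

\subsection{Asymptotics of $I(f)$}

Let $I^+(f,\chi)$ be the integral \eqref{If} restricted to $\Theta(J)^n$, with the extra factor $e^{\chi(Y_1)}$, where $\theta_j=\Theta(y_j)$. From now on $s=1$. By Lemma \ref{lem:diag},
\begin{align*}
\sum_{j<k}S(y_j,y_k)=\frac{n^2}{2}S_1-\frac{\alpha n}{2}\sum_jV(y_j)-\frac12\sum_jS(y_j,y_j)-\mathcal{R},\qquad\mathcal{R}:=\sum_m\frac{\lambda_m-\alpha}{m}X(T_m)^2\geq0.
\end{align*}
By \eqref{Sdef}, the Jacobian and the diagonal term combine into
\begin{align*}
\eta'(y)e^{-S(y,y)/2}=\Big(\frac{2M(y)}{c}\Big)^\gamma e^{P(y)},\qquad P:=-\frac\beta2\log(2\cos\eta).
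\end{align*}
With $F=P+f\circ\Theta$, we obtain the exact identity
\begin{align}\label{exact}
I^+(f,\chi)=e^{\frac{n^2}{2}S_1}\Big(\frac2c\Big)^{\gamma n}e^{n\int F\,d\rho}\,\mathcal{Z}_1\,\E_{1,0}\big[e^{X(F)-\mathcal{R}}\big].
\end{align}
Since $\cos\eta=\dn u=\sqrt{\kappa'}\,\vartheta_4(v+\frac\pi2)/\vartheta_4(v)$, formula \eqref{products} gives
\begin{align}\label{P}
P=-\frac\beta2\log(2\sqrt{\kappa'})+\sum_m\frac{2(r_m-\gamma e_m)}{m}T_m .
\end{align}

We now pass to the limit in the last factor of \eqref{exact}. Because $b<c$, Cauchy's estimates give $\|T_m\|_{19}=\bigO(e^{m\tau'/2})$ for some $\tau'<\tau$. By Proposition \ref{prop:onecut}(a) and Lemma \ref{lem:diag}, the terms of $\mathcal{R}$ with $m>N$ thus have total expectation $\bigO(e^{-N(\tau-\tau')})$, uniformly in $n$. Consequently $(X(F),\mathcal{R})$ converges in law to $(X_\infty(F),\sum_m\frac{\lambda_m-\alpha}{m}\xi_m^2)$. Moreover $|e^{X(F)-\mathcal{R}}|^2\leq e^{X(2\re F)}$, which has bounded expectation, so the expectations converge. Computing one Gaussian integral for each $m$ and using \eqref{P}, we find
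\begin{align}\label{gauss}
\E_{1,0}\big[e^{X(F)-\mathcal{R}}\big]\to\prod_m\sqrt{\frac{\alpha}{\lambda_m}}\exp\bigg(\frac{m}{4\lambda_m}\Big(\frac{2r_m}{m}+f_m^+\Big)^2-\frac{\gamma^2e_m}{\alpha m}\bigg).
\end{align}

Next, $V_0=2y^2-1$ and $M_0=1$. By the theorem of \cite{RRV} quoted in the introduction and by symmetry, all points of the Gaussian ensemble lie in $J$ with probability tending to $1$, and
\begin{align}\label{Z0}
\mathcal{Z}_0=e^{\alpha n^2/2}G_n\big(\E\,e^{\chi(\mathrm{TW}_\alpha)}+o(1)\big).
\end{align}
We substitute Proposition \ref{prop:onecut}(b) and \eqref{P}--\eqref{Z0} in \eqref{exact}, and collect the powers of $n$. This gives
\begin{align}\label{Iplus}
I^+(f,\chi)=G_ne^{C_2n^2+C_1n+C_0}\exp\Big(n\int f\,d\mu^++\mathsf{m}_+(f)+\frac12\mathsf{v}_+(f)+o(1)\Big)\,\E\,e^{\chi(\mathrm{TW}_\alpha)}.
\end{align}

Let $\check f(\theta)=f(-\theta)$. The set $\Theta(J)$ is a neighborhood of $\mathcal{A}$. By Proposition \ref{prop:min} and Lemma \ref{lem:loc}(b) with $R_n=\sum_j\re f(\theta_j)$, for large $n$ we have
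\begin{align*}
\big|I(f)-I^+(f,0)-I^+(\check f,0)\big|\leq2e^{-\delta n}\big(I^+(\re f,0)+I^+(\re\check f,0)\big).
\end{align*}
By \eqref{Iplus}, the right-hand side is negligible compared with the larger of $|I^+(f,0)|$ and $|I^+(\check f,0)|$. This proves Theorem \ref{thm:main}.

\subsection{The joint limit law}

Let $\Omega_\pm$ be the event that all $\theta_j$ lie in $\pm\Theta(J)$. By Theorem \ref{thm:phase}(b), $\mathbb{P}(\Omega_+\cup\Omega_-)\to1$. Also, $B_n=1$ on $\Omega_+$ and $B_n=0$ on $\Omega_-$. On these events, define $y_j$ by $|\theta_j|=\Theta(y_j)$. For $t\in\R$, apply \eqref{Iplus} to $itg$ and $it\check g$ and divide by $Z_n$. This gives
\begin{align*}
\E\big[\mathbf{1}_{\Omega_\pm}e^{itL_n}e^{\chi(Y_1)}\big]\to\frac12\,\E\big[e^{itN_\pm}\big]\,\E\big[e^{\chi(\mathrm{TW}_\alpha)}\big].
\end{align*}
The linear span of the functions $e^\chi$ contains the constants and all of $C_c^1(\R)$. The case $t=0$ therefore shows that $Y_1$ is tight, and by approximation $e^\chi$ may then be replaced by any bounded continuous function. By L\'evy's continuity theorem, $(B_n,L_n,Y_1)$ converges in law to the limit stated in Theorem \ref{thm:fluct}. Finally, $\theta_*-\min_j|\theta_j|=\eta(y_{\max})-\eta(1)$ and $\eta'(1)=2\mathsf{M}/c$. Hence
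\begin{align*}
c\,\mathsf{M}^{-\frac13}n^{\frac23}\big(\theta_*-\min_j|\theta_j|\big)-Y_1\to0
\end{align*}
in probability, which completes the proof of Theorem \ref{thm:fluct}. \qed

\end{document}
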